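# Efficient fluctuation analysis when generation times are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Luria-Delbrück experiment, the mean number of mutations $\alpha$ is estimated from the mutant counts of $n$ cultures. Likelihood methods require the generation time distribution of the mutants. Here mutant clones are supercritical binary Bellman-Harris processes, possibly with deaths, and that distribution is unknown and unrestricted. For fixed $\alpha$ and $n\to\infty$, the local asymptotic minimax risk is determined at every generation time distribution. It is the risk associated with two or three explicit moment equations. With no deaths and unknown fitness, the $p_0$-estimator of 1943 is optimal if and only if the relative fitness $\rho$ of normal cells is at most $2$. If the death probability is also unknown, the rate $\sqrt n$ is attainable, locally uniformly, if and only if $\rho>2$. If the mutation is known to be neutral, that rate is always attainable, and even without deaths the $p_0$-estimator is not optimal. All finite bounds are attained by explicit generating function estimators, given the knowledge of whether $\rho>2$.

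## 1. Introduction

Luria and Delbrück (1943) estimated the mean number of mutations per culture by $-\log\hat p_0$, where $\hat p_0$ is the fraction of cultures with no mutant. This discards the values of all positive counts. From Lea and Coulson (1949) to Hamon and Ycart (2012), more precise estimators were built from the whole distribution, usually assuming exponential generation times for mutants. That assumption is contradicted by observation. General generation times were considered by Angerer (2006) and Ycart (2013), and deaths by Ycart (2014); see also Mazoyer et al. (2017). These works lead to the following model, in which the time unit makes the growth rate of normal cells equal to $1$:

- the number of mutations in a culture is Poisson with mean $\alpha>0$;
- each mutation starts a clone, which develops for an exponential time $\xi$ of mean $1$;
- the generation time of a mutant cell has distribution $G$ on $(0,\infty)$;
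- at the end of that time the cell dies with probability $\delta\in[0,1/2)$, and otherwise divides in two;
- all these variables and choices are independent.

Put
$$
\varphi(z)=\delta+(1-\delta)z^2,\qquad q=\frac{\delta}{1-\delta},\qquad m=2(1-\delta)=\frac2{1+q},\qquad a=\int e^{-u}G(du).
$$
Thus $q$ is the extinction probability of a clone. Let $N_t$ be the right-continuous size of a clone at age $t$, and $F(t,z)=\mathbb E z^{N_t}$. The final clone size $Y=N_\xi$ and the mutant count $X$ have generating functions
$$
h(z)=\int_0^\infty e^{-t}F(t,z)\,dt,\qquad g(z)=\exp\big(\alpha(h(z)-1)\big).\tag{1.1}
$$
The growth rate $\mu$ of mutants solves $m\int e^{-\mu u}G(du)=1$, and the relative fitness is $\rho=1/\mu$. The data are $n$ independent copies of $X$.

Our objective is to find how precisely $\alpha$ can be estimated when $G$ is unknown. The parameter is $\theta=(\alpha,\delta,G)$, with the weak topology on $G$. We treat four models. The death probability is either *known*, or *unknown* in $[0,\bar\delta)$ for a given $\bar\delta<1/2$. The fitness is either *free*, or *neutral*, meaning that $\rho=1$, that is $a=1/m$, is imposed.

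The answer is expressed through three functions of a count $x$ and of $\vartheta=(\alpha,q,a)$:
$$
\begin{aligned}
M_1&=q^x-e^{-\alpha(1-q)},\\
M_2&=xq^{x-1}-e^{-\alpha(1-q)}\,\frac{\alpha(1-a)}{1-mqa},\\
M_3&=x-\frac{\alpha(1-a)}{1-ma}.
\end{aligned}\tag{1.2}
$$
For $q=0$, read $q^x$ and $xq^{x-1}$ as the indicators of $x=0$ and $x=1$. Let $d=3$ if $\rho>2$ and $d=2$ otherwise, and let $M=(M_1,\dots,M_d)^t$. Denote by $\Sigma$ the covariance matrix of $M(X;\vartheta)$. Denote by $\Gamma$ its expected Jacobian matrix with respect to the coordinates of $\vartheta$ that are free in the model, $\alpha$ being the first. Define
$$
V(\theta)=\inf\{c^t\Sigma c:\ \Gamma^tc=(1,0,\dots,0)^t\},\qquad \inf\emptyset=\infty.\tag{1.3}
$$

**Theorem 1.1.** *Let $\theta_0$ belong to any of the four models, let $Z$ be standard normal, and let $b>0$. For estimators $T_n$ and a neighbourhood $U$ of $\theta_0$ in that model, put*
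$$
R_n(U)=\sup_{\theta\in U}\mathbb E_\theta\min\{b,\;n(T_n-\alpha)^2\}.
$$

1. *For all $(T_n)$ and all $U$,*
$$
\liminf_{n\to\infty}R_n(U)\ \ge\ \mathbb E\min\{b,\;V(\theta_0)Z^2\}.
$$
*The right side is $b$ when $V(\theta_0)=\infty$. If $G_0$ has a density, the bound also holds for total variation neighbourhoods.*

2. *If $V(\theta_0)<\infty$, the estimator of section 3, which depends only on the model and on $d$, satisfies*
$$
\inf_U\ \limsup_{n\to\infty}R_n(U)=\mathbb E\min\{b,\;V(\theta_0)Z^2\}.
$$

Write $\hat g(z)=n^{-1}\sum_i z^{X_i}$ for the empirical generating function.

**Corollary 1.2.** *The following hold for every $G$.*

1. *If $\delta$ is known, the fitness is free and $\rho\le2$, the bound is attained by $-\log\hat g(q)/(1-q)$, and*
$$
V=\frac{g(q^2)/g(q)^2-1}{(1-q)^2}.
$$
*For $\delta=0$ this is the $p_0$-estimator, and $V=e^\alpha-1$.*

2. *Suppose $\delta=0$ is known. If the fitness is free and $\rho>2$, then $V<e^\alpha-1$. In the neutral model,*
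$$
V=\frac{\alpha e^\alpha(2e^\alpha-2-\alpha)}{(1+\alpha^2)e^\alpha-1}<e^\alpha-1 .
$$

3. *Suppose $\delta$ is unknown. In the neutral model $V$ is finite. With free fitness, $V$ is finite if and only if $\rho>2$.*

In the absence of deaths, the result can be read in three steps.

1. The probability of a null count gives $\alpha$, whatever $G$.
2. When $\rho\ge1$, a second relation holds whatever $G$:
$$
\frac2\alpha=\frac{\mathbb P(X=0)}{\mathbb P(X=1)}+\frac1{\mathbb EX}.\tag{1.4}
$$
It improves the estimate if its last term is known to vanish (neutrality), or if $X$ has finite variance ($\rho>2$).
3. Nothing else in the distribution of $X$ can be used at the scale $n^{-1/2}$.

The third step is the difficult one. Clone size distributions of Bellman-Harris processes form a nonlinear family with no explicit description, and (1.4) shows that this family does obey constraints. All further usable constraints must be excluded, near every $G$.

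The closest earlier results are the following. Ycart (2013) asked whether estimates can be trusted when $G$ is misspecified. He noted that the $p_0$-method does not depend on $G$, and studied the bias of parametric methods by simulation. Angerer (2006) showed that, in the neutral non-lattice case, the stable limit of $X$ yields $\alpha$ up to a factor depending on $G$. The "fixed point" estimator in Corollary 1.2(1) was introduced by Ycart (2014) for exponential $G$; he also estimated $\delta$ in that parametric model. Gunnarsson, Leder and Zhang (2023) estimate the extinction probability of a Markov birth and death process from its site frequency spectrum. Coca (2018) studies efficiency for compound Poisson laws with unrestricted jumps, but a lower bound in that larger model gives none in ours. Expression (1.3) is the usual variance for moment equations (Hansen 1982, Chamberlain 1987). The content of Theorem 1.1 is that the branching structure gives no information beyond those equations.

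The theorem is asymptotic in $n$, with $\alpha$ fixed. Our least favourable distributions give a small probability to very short generation times, so no lower bound is claimed for models that impose a minimal generation time or a shape on $G$.

Section 2 establishes the moment equations and a formula for the death probability. Section 3 constructs the estimators and evaluates $V$. The lower bound is proved in section 4, from two uniform estimates whose proofs form the appendices.

## 2. Bellman-Harris processes

Athreya and Ney (1972, chapter IV) is a general reference. We use $G$ for both the measure and its distribution function, and put $\bar G=1-G$. Functions of time vanish on negative times, and $*$ denotes convolution in time. The Bellman-Harris equation is
$$
F=z\bar G+G*\varphi(F)=z+G*H,\qquad H(t,z)=\varphi(F(t,z))-z\quad(t\ge0).\tag{2.1}
$$
Write $p_k=\mathbb P(Y=k)$ and $\pi_k=\mathbb P(X=k)$. Since $p_1\ge1-a>0$, all $\pi_k$ are positive. The letters $c,C$ denote positive constants that may change from line to line.

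**Lemma 2.1.** *The quantities $a$, $\mu$ and the law of $X$ are continuous in $\theta$. Locally uniformly in $\theta$, for each integer $k\ge1$,*
$$
\mathbb EN_t\ge\tfrac12e^{\mu t},\qquad \mathbb EN_t^k\le C_ke^{k\mu t}.\tag{2.2}
$$
*For $s\ge1$, $\mathbb EX^s$ is finite if and only if $s<\rho$, and it is then locally bounded.*

*Proof.* Continuity of $a$ and $\mu$ follows from that of Laplace transforms. If $\theta_n\to\theta$, couple the generation times and fates of all cells so that they converge almost surely. Finitely many cells are born before $\xi$, and almost surely no event occurs at $\xi$. Hence $N_\xi$ is eventually constant, which gives continuity of the laws.

Let $\mathcal U$ be the renewal measure of the probability $\tilde G(du)=me^{-\mu u}G(du)$. Then
$$
e^{-\mu t}\,\mathbb EN_t=\int_{[0,t]}e^{-\mu(t-u)}\bar G(t-u)\,\mathcal U(du).
$$
The lower bound follows from $1-\tilde G(t)\le2e^{-\mu t}\bar G(t)$ and $\mathcal U*(1-\tilde G)=1$.

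Put $\kappa_2=m\int e^{-2\mu u}G(du)<1$. The inequalities $\mathcal U([t,t+1])\le\mathcal U([0,1])\le e^\mu/(1-\kappa_2)$ give the upper bound for $k=1$. For $k\ge2$, the factorial moments $n_k(t)$ are locally bounded and satisfy
$$
n_k=m\,G*n_k+\frac m2\sum_{0<i<k}\binom ki\,G*(n_in_{k-i}).
$$
Since $m\int e^{-k\mu u}G(du)\le\kappa_2$, induction gives (2.2). Jensen's inequality extends both bounds to real moments of order $s\ge1$. Integration against $e^{-t}$ gives the last assertion for $Y$, hence for $X$. ∎

Put $\ell=-\log g$. With the convention $1/\infty=0$, define
$$
Q(z)=\frac{1-z-\ell(z)/\mathbb EX}{\ell(z)^2},\qquad0\le z<1.
$$

**Proposition 2.2.** *For every $\theta$,*
$$
\ell(q)=\alpha(1-q),\qquad-\ell'(q)=\frac{\alpha(1-a)}{1-mqa}.\tag{2.3}
$$
*If $\rho\ge1$, then*
$$
\frac1{\mathbb EX}=\frac{1-ma}{\alpha(1-a)},\qquad\text{hence}\qquad\frac2\alpha=\frac1{-\ell'(q)}+\frac1{\mathbb EX}.\tag{2.4}
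$$
*In that case $q$ is the unique minimizer of $Q$, with $Q'(q)=0$ and $Q''(q)>0$.*

In particular $\mathbb EM(X;\vartheta)=0$. For a neutral mutation, $q$ is the point at which $-\log g(z)/\sqrt{1-z}$ is largest, whatever $G$.

*Proof.* Since $\varphi(q)=q$, we have $F(t,q)=q$ for all $t$. Differentiate (2.1) in $z$ and integrate against $e^{-t}$. At $z=q$ this gives $h'(q)=1-a+mqa\,h'(q)$, whence (2.3). At $z=1$ it gives $h'(1)=1-a+ma\,h'(1)$ when $\rho>1$. When $\rho=1$, both sides of the first equality in (2.4) vanish. The second equality follows from $m(1+q)=2$.

For $z\in[0,1)$, the function $y=1-F$ satisfies $y=(1-z)\bar G+G*(my-\frac m2y^2)$. Therefore
$$
(1-a)(1-z)=(1-ma)\,\mathbb Ey(\xi)+\frac{ma}2\,\mathbb Ey(\xi)^2 .
$$
As $\mathbb Ey(\xi)=\ell(z)/\alpha$, we obtain for $\rho\ge1$
$$
Q(z)=\frac{ma}{2(1-a)}\left(\frac1{\alpha^2}+\frac{\operatorname{Var}F(\xi,z)}{\ell(z)^2}\right).
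$$
If the variance vanishes, right-continuity gives $F(\cdot,z)\equiv z$. Then (2.1) gives $\varphi(z)=z$, so $z=q$.

Near $q$, the variance equals $(z-q)^2(\operatorname{Var}\partial_zF(\xi,q)+o(1))$. The variable $\partial_zF(\xi,q)$ is not constant: its mean is $h'(q)<1$, whereas $\partial_zF(t,q)\to1$ as $t\to0$. ∎

## 3. Generating Function estimators

The matrix $\Sigma$ is positive definite, because all $\pi_k$ are positive and the sequences $1,q^k,kq^{k-1},k$ are linearly independent. We first examine $\Gamma$.

**Lemma 3.1.** *If $\delta$ is unknown, the fitness is free and $\rho\le2$, then $V=\infty$. In all other cases $\Gamma$ has full column rank, and $V$ is the first diagonal entry of $(\Gamma^t\Sigma^{-1}\Gamma)^{-1}$.*

*Proof.* We have $\partial_\alpha M_1=(1-q)g(q)\neq0$, $\partial_aM_1=0$ and $\partial_aM_2\ne0$. This gives full rank when $\delta$ is known. Also
$$
\mathbb E\,\partial_qM_1=\alpha g(q)\,(h'(q)-1)\neq0 .
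$$
In the first case of the lemma, the column of $a$ forces $c_2=0$ in (1.3), and the column of $q$ then forces $c_1=0$. No $c$ is feasible.

There remain the cases where $\delta$ is unknown and either $d=3$ or the model is neutral. Suppose $\Gamma\dot\vartheta=0$ and put $\vartheta_s=\vartheta+s\dot\vartheta$. Keep the law of $X$ fixed. Then $\mathbb EM(X;\vartheta_s)=O(s^2)$, so (2.3) and (2.4) hold at $\vartheta_s$ up to $O(s^2)$. Substituting them in
$$
Q'=-\ell^{-3}\big(\ell+2(1-z)\ell'-\ell\ell'/\mathbb EX\big)
$$
gives $Q'(q_s)=O(s^2)$. As $Q''(q)>0$, we get $\dot q=0$. The case of known $\delta$ then gives $\dot\vartheta=0$.

Under full rank, the stated value of $V$ is the solution of the least squares problem (1.3). ∎

The estimator is computed in three steps. Let $\bar M(\vartheta)=n^{-1}\sum_iM(X_i;\vartheta)$ and $\bar q=\bar\delta/(1-\bar\delta)$.

1. If $\delta$ is known, put $\tilde q=q$. Otherwise let $\tilde q$ be the smallest minimizer of $\hat Q$ on $[0,\bar q]$. Here $\hat Q$ is obtained from $Q$ by replacing $g$ with $\hat g$, and $1/\mathbb EX$ with the inverse sample mean, or with $0$ in the neutral model.
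2. Put $\tilde\alpha=-\log\hat g(\tilde q)/(1-\tilde q)$. If the fitness is free, obtain $\tilde a$ by solving $\bar M_2=0$.
3. With $\hat\Gamma,\hat\Sigma$ the empirical matrices at $\tilde\vartheta$, put
$$
\hat\vartheta=\tilde\vartheta-(\hat\Gamma^t\hat\Sigma^{-1}\hat\Gamma)^{-1}\hat\Gamma^t\hat\Sigma^{-1}\bar M(\tilde\vartheta).
$$

The estimator $\hat\alpha$ is the first coordinate. It is set to $0$ if a step is undefined.

*Proof of Theorem 1.1(2).* By a diagonal argument, it suffices to prove that $\sqrt n(\hat\alpha-\alpha_n)$ converges in distribution to $\mathcal N(0,V(\theta_0))$ under every sequence $\theta_n\to\theta_0$ in the model.

On compact subsets of the unit disc, $\hat g-g$ and its derivatives are uniformly $O_P(n^{-1/2})$. If $d=3$, Lemma 2.1 gives a uniformly bounded moment of some order greater than $2$. So the sample mean is $\sqrt n$-consistent and the sample variance is consistent.

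If $\delta$ is unknown, the functions $Q_n$ associated with $\theta_n$ converge in $C^2[0,\bar q]$. Proposition 2.2 then gives, for large $n$,
$$
c(\tilde q-q_n)^2\le Q_n(\tilde q)-Q_n(q_n)\le|\tilde q-q_n|\,\sup|\hat Q'-Q_n'| .
$$
Thus in all cases $\tilde\vartheta-\vartheta_n=O_P(n^{-1/2})$, and $\hat\Gamma,\hat\Sigma$ are consistent. Taylor's formula yields
$$
\sqrt n(\hat\vartheta-\vartheta_n)=-(\Gamma^t\Sigma^{-1}\Gamma)^{-1}\Gamma^t\Sigma^{-1}\sqrt n\,\bar M(\vartheta_n)+o_P(1).
$$
Lyapunov's central limit theorem and Lemma 3.1 complete the proof. ∎

*Proof of Corollary 1.2.* In part 1, the only feasible vector is $c=(1/((1-q)g(q)),0)^t$. Moreover $\bar M(\tilde\vartheta)=0$, so $\hat\alpha=\tilde\alpha$. Part 3 is contained in Lemma 3.1.

For part 2, put $\lambda=\pi_1/\pi_0$ and
$$
A=\frac{\mathbf 1_{X=0}}{\pi_0}-1,\qquad B=\frac{\mathbf 1_{X=1}-\lambda\mathbf 1_{X=0}}{\pi_0},\qquad D=\frac{2A}{\alpha^2}+\frac B{\lambda^2}+\frac{X-\mathbb EX}{(\mathbb EX)^2},
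$$
omitting the last term in the neutral model. Differentiating (1.4) shows that the feasible variables $c^tM$ are $A+tD$, $t\in\mathbb R$. Hence
$$
V=e^\alpha-1-\operatorname{Cov}(A,D)^2/\operatorname{Var}D .
$$
By (1.4) and $\mathbb EX>\alpha$,
$$
\operatorname{Cov}(A,D)=\frac{2(e^\alpha-1)}{\alpha^2}-\frac{2e^\alpha}\alpha+\frac{e^\alpha-1}{\mathbb EX}
<\frac{2(e^\alpha-1)-\alpha(e^\alpha+1)}{\alpha^2}<0,
$$
because $\tanh(\alpha/2)<\alpha/2$. In the neutral model $\lambda=\alpha/2$, and $D$ is proportional to $A+2B$. The formula follows from
$$
\operatorname{Cov}(A,A+2B)=(1-\alpha)e^\alpha-1,\qquad\operatorname{Var}(A+2B)=(1+\alpha^2)e^\alpha-1 .\qquad∎
$$

As an example, for $\alpha=2$ the neutral bound is $4.43$, while the $p_0$-estimator has asymptotic variance $6.39$.

With unknown $\delta$ and free fitness, steps 1 and 2 remain strongly consistent for all $\rho\ge1$, since $\hat Q\to Q$ uniformly on $[0,\bar q]$ almost surely. For $1\le\rho\le2$, the infinite bound therefore reflects a slower rate, although $\alpha$ is identified. Consistency for unknown $\delta$ and $\rho<1$ is not addressed here.

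## 4. The lower bound

The proof adds a small atom to $G$. The response of $h$ to a further perturbation at age $u$ then has a corner whenever $u$ is a multiple of the position of the atom. These corners can be computed, and they supply all the directions that preserve the moment equations. Isolating nonlinear interactions by their singularities is an idea from inverse problems (Kurylev, Lassas and Uhlmann 2018); no result from that theory is needed.

### Reduction and uniform estimates

Call $\theta_0$ *regular* if $G_0$ has a bounded hazard rate and a density bounded away from zero on each bounded interval, and if moreover $\delta_0>0$ when $\delta$ is unknown.

Every $\theta_0$ is a limit of regular points of the same model with the same $\rho$. Indeed, approximate $G_0$ by a bounded density with compact support, mix with a small exponential component, move $\delta_0$ if necessary, and rescale time to restore $\rho$. The approximation holds in total variation if $G_0$ has a density. By Lemmas 2.1 and 3.1, $V$ converges along it. So it suffices to prove Theorem 1.1(1) at a regular point, for total variation neighbourhoods.

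Fix a regular $\theta_0$, and numbers $\sigma,\rho_1,z_0$ such that
$$
\rho_0/2<\sigma<\rho_0<\rho_1<2\sigma,\qquad q_0<z_0<1/m_0 .
$$
For a small $\varepsilon_0>0$, let
$$
\mathcal C=\{\theta:\ |\alpha-\alpha_0|\le\varepsilon_0,\ |\delta-\delta_0|\le\varepsilon_0,\ G\ge(1-\varepsilon_0)G_0\text{ as measures}\}.
$$
For a power series $v=\sum v_kz^k$, put
$$
\|v\|_\sigma=\sup_k(1+k)^{1+\sigma}|v_k|,\qquad\|v\|_*^2=\sum_k(1+k)^{1+\rho_1}|v_k|^2 .
$$
We have $\|vw\|_\sigma\le C\|v\|_\sigma\|w\|_\sigma$. Write $v_n\rightsquigarrow v$ if the coefficients converge and $\|v_n\|_\sigma$ is bounded. This convergence is preserved by products. Since $\rho_1<2\sigma$, it implies $\|v_n-v\|_*\to0$.

Exact computations will be made on the disc $|z|\le z_0$. There $|F|\le z_0$, because $\varphi(z_0)\le z_0$. As $mz_0<1$, equation (2.1) is a contraction in the supremum norm. For the same reason there is a unique $\Psi$, with $e^r\Psi(r,z)$ bounded, such that
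$$
\Psi(r)=e^{-r}+mF(r)\Phi(r),\qquad\Phi(r)=\int\Psi(r+u)\,G(du).\tag{4.1}
$$
The functions $F,\Psi,\Phi$ are right-continuous with left limits. In the supremum norm, they depend smoothly on $\delta$ and on $G$ in total variation.

The function $\Psi$ solves the adjoint of the linearized equation. Namely, let $f$ be a complex measure on $[0,\infty)$ with $\int e^{-r}|f|(dr)<\infty$. Then
$$
y=f+G*(mFy)\quad\Longrightarrow\quad\int e^{-r}y(dr)=\int\Psi\,df,\tag{4.2}
$$
as one sees by integrating $\Psi$ against the equation.

**Proposition 4.1.** *If $\varepsilon_0$ is small enough, then uniformly on $\mathcal C$ and for $t\ge0$,*
$$
\|F(t,\cdot)\|_\sigma\le Ce^t,\qquad\|h\|_\sigma\le C,\qquad\|(\varphi-z)\Phi(t,\cdot)\|_\sigma\le C .
$$
*For two points of $\mathcal C$,*
$$
\|h_1-h_2\|_\sigma\le C\Big(|\delta_1-\delta_2|+\int_0^\infty|G_1(u)-G_2(u)|\,du\Big).
$$
*Moreover $h$ is smooth on the unit circle minus $\{1\}$, where each of its derivatives is bounded by a constant times a power of $1/|1-z|$.*

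**Proposition 4.2.** *If $\varepsilon_0$ is small enough, then $\pi_k\ge c(1+k)^{-1-\rho_1}$ for all $k$, uniformly on $\mathcal C$.*

These are proved in appendices A and B.

### Paths

Let $\mathrm D_u$ be the Dirac mass at $u$. For small $\varepsilon>0$, put $\theta_\varepsilon=(\alpha_0,\delta_0,G_\varepsilon)$, where
$$
G_\varepsilon=(1-C_0\varepsilon)G_0+\varepsilon\mathrm D_\varepsilon+(C_0-1)\varepsilon\,\mathcal E_\varepsilon .
$$
Here $C_0$ is a large constant, and the exponential law $\mathcal E_\varepsilon$ is chosen so that $a=a_0$. This is possible because $\int e^{-u}\mathcal E(du)$ takes every value in $(0,1)$. Thus $\theta_\varepsilon$ belongs to the model.

A *direction* is a triple $(\dot\alpha,\dot\delta,\gamma)$, where $\gamma$ is a signed measure on $(0,\infty)$ with total mass zero, bounded density and compact support. We require $\dot\delta=0$ if $\delta$ is known, and $m_0\int e^{-u}\gamma(du)=2a_0\dot\delta$ in the neutral model. Directions form a vector space. Fix once and for all such a measure $\gamma_0$ with $\int e^{-u}\gamma_0(du)=1$.

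A direction defines a path $(\alpha_0+s\dot\alpha,\delta_s,G_\varepsilon+s\gamma)$ through $\theta_\varepsilon$, for each small $\varepsilon\ge0$. We take $\delta_s=\delta_0+s\dot\delta$, except in the neutral model, where $\delta_s$ is determined by neutrality and has derivative $\dot\delta$. For small $|s|$, the path lies in the model and in $\mathcal C$.

Differentiate (2.1) on $|z|\le z_0$, and use (4.2) and Proposition 4.1. As $s\to0$,
$$
\frac{g_s-g}s\rightsquigarrow w=g\Big(\dot\alpha(h-1)+\alpha_0\dot\delta\,\partial_\delta h+\alpha_0\!\int\! K\,d\gamma\Big),\qquad K(u)=\int_0^\infty\!\Psi(u+v)H(v)\,dv .\tag{4.3}
$$
Uniformly in $\varepsilon$,
$$
\|w\|_\sigma\le C\Big(|\dot\alpha|+|\dot\delta|+\int|\gamma((0,u])|\,du\Big).\tag{4.4}
$$

Let $\mathcal T$ be the set of pairs $(\dot\alpha,w)$ with the following property. For each small $\varepsilon>0$ there is a direction with first component $\dot\alpha$, whose derivative $w_\varepsilon$ at $\theta_\varepsilon$ satisfies $\|w_\varepsilon-w\|_*\to0$.

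The set $\mathcal T$ is a vector space. It contains the pair given by (4.3) at $\theta_0$ for any fixed direction, by (4.4) and continuity on $|z|\le z_0$. The main point is that it also contains the following pairs.

**Lemma 4.3.** *With $g$ and $h$ taken at $\theta_0$, the pair $\big(0,\ g\,(\varphi-z)(h-z)z^{j-1}\big)$ belongs to $\mathcal T$ for every $j\ge1$.*

*Proof.* Work first at $\theta_\varepsilon$, on $|z|\le z_0$. The measure $dH$ has the atom $\varphi(z)-z$ at $0$. On $(0,\infty)$,
$$
dH=\beta\,dF,\qquad\beta(r)=\tfrac m2\big(F(r)+F(r-)\big),\qquad dF=(\varphi-z)G+G*(\beta\,dF).\tag{4.5}
$$
Since $|\beta|\le mz_0<1$, the measure $dH$ is finite. By Fubini's theorem, $K(u)=\int dH(v)\int_{u+v}^\infty\Psi(r)\,dr$. So $K$ is Lipschitz and has one-sided derivatives. Denoting jumps by $\Delta$,
$$
J(u):=K'(u-)-K'(u+)=\sum_{v\ge0}\Delta\Psi(u+v)\,\Delta H(v).
$$

Fix $u>0$. Convolve $\eta^{-1}(2\mathrm D_u-\mathrm D_{u-\eta}-\mathrm D_{u+\eta})$ with the uniform law on $[0,\eta^2]$. Then subtract the multiple of $\gamma_0$ that makes the integral of $r\mapsto e^{-r}$ vanish; this multiple tends to zero with $\eta$. We obtain directions $(0,0,\gamma_\eta)$ for which the right side of (4.4) stays bounded and $\int K\,d\gamma_\eta\to J(u)$ as $\eta\to0$. Therefore every real multiple of $gJ(u)$ is a $\|\cdot\|_*$-limit of derivatives at $\theta_\varepsilon$ with $\dot\alpha=0$.

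We now compute $J(j\varepsilon)$. The only atom of $G_\varepsilon$ is $\varepsilon\mathrm D_\varepsilon$, so $\Delta F(r)=\varepsilon\Delta H(r-\varepsilon)$ for $r>0$. Jumps of $F$ and $H$ thus occur only at multiples of $\varepsilon$, and
$$
\Delta H(i\varepsilon)=\varepsilon^i(\varphi-z)\prod_{k=1}^i\beta(k\varepsilon),\qquad
\Delta F(l\varepsilon)=\varepsilon^l(\varphi-z)\prod_{k=1}^{l-1}\beta(k\varepsilon)
$$
for $i\ge0$ and $l\ge1$. Equation (4.1) gives
$$
\Delta\Psi(r)=m\,\Delta F(r)\,\Phi(r)+m\varepsilon F(r-)\,\Delta\Psi(r+\varepsilon).
$$
Iterating this relation and substituting, we find
$$
J(j\varepsilon)=\sum_{l\ge j}(m\varepsilon)^{2l-j}\,(\varphi-z)^2\,\Phi(l\varepsilon)\sum_{i=0}^{l-j}P_{i,l},\tag{4.6}
$$
where
$$
P_{i,l}=\prod_{k=1}^i\frac{\beta(k\varepsilon)}m\ \prod_{k=i+j}^{l-1}F(k\varepsilon-)\ \prod_{k=1}^{l-1}\frac{\beta(k\varepsilon)}m .
$$

Each $P_{i,l}$ is a product of fewer than $2l$ probability generating functions, each of norm $\|\cdot\|_\sigma$ at most $Ce^{l\varepsilon}$. A product of $N$ probability generating functions has norm at most $N^{2+\sigma}$ times their largest norm, because a sum of $N$ terms equal to $k$ has a term at least $k/N$. Hence $\|P_{i,l}\|_\sigma\le Cl^{2+\sigma}e^{l\varepsilon}$. By (4.6) and Proposition 4.1,
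$$
(m\varepsilon)^{-j}J(j\varepsilon)=(\varphi-z)^2\Phi(j\varepsilon)P_{0,j}+O(\varepsilon^2)
$$
in the norm $\|\cdot\|_\sigma$, and the main term is bounded in that norm.

Let $\varepsilon\to0$. On $|z|\le z_0$, $P_{0,j}$ tends to $z^{j-1}$, and $\Phi(j\varepsilon)$ tends to the value $\Phi(0)$ at $\theta_0$. At $\theta_0$ the function $F$ is continuous, so $\beta=mF$. Applying (4.2) to (4.5) gives
$$
(\varphi-z)\Phi(0)=\int_{(0,\infty)}e^{-r}\,dF(r)=h-z .
$$
Thus $(m\varepsilon)^{-j}gJ(j\varepsilon)\rightsquigarrow g\,(\varphi-z)(h-z)z^{j-1}$. It remains to choose $\eta$ small enough for each $\varepsilon$. ∎

### Functions orthogonal to these directions

Let $L^2$ be the space of real sequences that are square integrable under $\theta_0$, and put $\langle f,w\rangle=\sum_kf_kw_k$. For $f\in L^2$, Proposition 4.2 shows that this pairing is continuous for $\|\cdot\|_*$.

**Lemma 4.4.** *Suppose $f\in L^2$ and $\langle f,g\,(\varphi-z)(h-z)z^j\rangle=0$ for all $j\ge0$, at $\theta_0$. Then $f$ is a constant plus a linear combination of $M_1,\dots,M_d$.*

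*Proof.* The series $1/g=\exp(\alpha(1-h))$ has finite norm $\|\cdot\|_\sigma$. If $\|v\|_\sigma<\infty$, approximating $v/g$ by its partial sums gives
$$
\langle f,(\varphi-z)(h-z)v\rangle=0 .\tag{4.7}
$$

Put $B(z)=(z-h(z))/(z-q)$. From $h(q)=q$ and $(1-h)/(1-z)=\sum_k\mathbb P(Y>k)z^k$, we get
$$
B(z)=(1-z)\sum_{k\ge0}r_kz^k=\sum_{k\ge1}(r_{k-1}-r_k)(1-z^k),\qquad r_k=\sum_{i\ge0}q^i\,\mathbb P(Y>k+i+1).
$$
The $r_k$ decrease to zero, and $r_0-r_1\ge p_2>0$. As in the Eneström-Kakeya theorem, it follows that on the closed unit disc
$$
\operatorname{Re}B(z)\ge p_2\operatorname{Re}(1-z)\ge\tfrac12p_2|1-z|^2 .
$$

Take $v=(1-z)^N/B$ with $N$ large. It is holomorphic in the disc and continuous on its closure. By the last assertion of Proposition 4.1, it has more than $1+\sigma$ continuous derivatives on the circle. So $\|v\|_\sigma<\infty$. Since $\varphi-z=(1-\delta)(z-q)(z-1)$, applying (4.7) to $vz^j$ gives
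$$
\langle f,(z-q)^2(1-z)^{N+1}z^j\rangle=0\qquad(j\ge0).
$$
The solutions of this linear recurrence are $f_k=c_1q^k+c_2kq^{k-1}+P(k)$, where $P$ is a polynomial.

Suppose $P$ has degree $s\ge1$. Then $f\in L^2$ forces $\rho>2s$, by Lemma 2.1. If $s\ge2$, consider $w=(\varphi-z)(h-z)(1-z)^{s-2}$. It has a double zero at $q$, and $\sum k^s|w_k|<\infty$. Since $\varphi'(1)>1$ and $h'(1)>1$, its first nonzero derivative at $1$ has order exactly $s$. So $\langle f,w\rangle\ne0$, contradicting (4.7). Hence $P$ is constant if $\rho\le2$, and affine if $\rho>2$. ∎

### Proof of Theorem 1.1(1)

We use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) in the following form. Suppose a family indexed by a real $s$ is differentiable in quadratic mean at $0$, with Fisher information $I>0$. Then for all estimators $T_n$ and all $s_0>0$,
$$
\liminf_n\sup_{|s|\le s_0}\mathbb E_s\min\{b,\,n(T_n-\alpha_0-s\dot\alpha)^2\}\ \ge\ \mathbb E\min\{b,\,\dot\alpha^2Z^2/I\}.
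$$

Let $(\dot\alpha,w)\in\mathcal T$ with $w\ne0$, and consider the associated path through $\theta_\varepsilon$. By (4.3) and Proposition 4.2, its likelihood ratio is differentiable in mean square under $\theta_\varepsilon$. This implies differentiability in quadratic mean, with information $\sum_kw_{\varepsilon,k}^2/\pi_k(\theta_\varepsilon)$. Because Proposition 4.2 is uniform on $\mathcal C$, this information tends to
$$
I(w)=\sum_kw_k^2/\pi_k(\theta_0).
$$
For small $\varepsilon$ and $s$ the path lies in $U$. Therefore
$$
\liminf_nR_n(U)\ge\mathbb E\min\{b,V^*Z^2\},\qquad V^*=\sup\{\dot\alpha^2/I(w):(\dot\alpha,w)\in\mathcal T,\ w\ne0\}.
$$

It remains to show that $V^*\ge V(\theta_0)$, and we may assume $V^*<\infty$. Then $(\dot\alpha,0)\in\mathcal T$ implies $\dot\alpha=0$; otherwise, adding small multiples of $(1,g(h-1))$ would make the ratio unbounded. So $\dot\alpha$ is a linear functional of $(w_k/\pi_k)\in L^2$, of norm $\sqrt{V^*}$. By the Riesz theorem there is $f\in L^2$ such that
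$$
\mathbb Ef(X)^2\le V^*,\qquad\langle f,w\rangle=\dot\alpha\quad\text{on }\mathcal T .
$$
Lemmas 4.3 and 4.4 give $f=\text{constant}-c^tM(\cdot\,;\vartheta_0)$ for some $c\in\mathbb R^d$.

Every velocity $\dot\vartheta$ of the free coordinates is produced at $\theta_0$ by a direction $(\dot\alpha,\dot\delta,\dot a\gamma_0)$. Differentiate $\mathbb E_\theta M(X;\vartheta)=0$ along its path, which (4.3) allows. This gives $\langle M,w\rangle=-\Gamma\dot\vartheta$. Also $\langle1,w\rangle=0$. Hence $\dot\alpha=c^t\Gamma\dot\vartheta$ for all $\dot\vartheta$, so $c$ is feasible in (1.3). Finally,
$$
V^*\ge\operatorname{Var}f(X)=c^t\Sigma c\ge V(\theta_0).\qquad∎
$$

## Appendix A. Proof of Proposition 4.1

We continue $F$ slightly beyond the unit circle and deduce bounds on coefficients, in the spirit of Flajolet and Odlyzko (1990).

Choose $0<\mu_-<\mu_0<\mu_+$ such that
$$
1/\mu_-<\rho_1,\qquad\sigma\mu_++2(\mu_+-\mu_-)<1 .\tag{A.1}
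$$
Next choose $\bar m>m_0$, $\kappa<1$, and then $\varepsilon_0<1/4$, so that (2.2) is uniform on $\mathcal C$ and, on $\mathcal C$,
$$
\mu\ge\mu_-,\qquad m\le\tfrac12(m_0+\bar m),\qquad\bar mz_0\le\kappa,\qquad\bar m\int e^{-\mu_+u}G(du)\le\kappa .
$$
All constants below are uniform on $\mathcal C$.

**Lemma A.1.** *If $\varepsilon_0$ is small enough, there is $t_*>0$ such that, for $|\zeta|=1$,*
$$
|F(t,\zeta)|\le z_0\quad\text{whenever}\quad t\ge\tau(\zeta):=t_*+\mu_-^{-1}\log\frac2{|1-\zeta|}.
$$

*Proof.* Since $2/m-1=q$, we can choose $\eta<1$, $A>1$ and $z_1<z_0$ such that $G([1/A,A])\ge\eta$ and $2/(\eta m)-1\le z_1$ on $\mathcal C$. Write $\zeta=e^{i\omega}$ with $0<|\omega|\le\pi$, and put $y(t)=1-|F(t,\zeta)|$. We first find an interval $[t_0,t_0+A]$ on which $y\ge c$, with $t_0\le C+\mu^{-1}\log(2/|1-\zeta|)$.

Given that the first cell divides at time $u\le t$, the mean of $N_t$ is $2\mathbb EN_{t-u}$. By (2.2), this is at least $e^{\mu(t-1)}$ for $u\le1$. For a large constant $A_0$, it is at most half that value for $u\in[A_0-1,A_0]$. Both events have probability at least $c$. So $\operatorname{Var}N_t\ge ce^{2\mu t}$ for $t\ge A_0$.

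Let $N_t'$ be an independent copy of $N_t$, and $x=|\omega|e^{\mu t}$. For $t\ge A_0$, (2.2) gives
$$
1-|F(t,\zeta)|^2=\mathbb E\big[1-\cos\omega(N_t-N_t')\big]\ge cx^2-Cx^4 .
$$
Take the time interval on which $x_0e^{-\mu A}\le x\le x_0$, for a small constant $x_0$. It lies beyond $A_0$ when $|\omega|$ is below some constant $\omega_0$. For $|\omega|\ge\omega_0$, take instead $[1,1+A]$, where $\mathbb P(N_t=1)$ and $\mathbb P(N_t=2)$ are bounded below. This provides the interval.

The function $\chi(y)=my-my^2/2$ increases on $[0,1]$, and (2.1) gives
$$
y(t)\ge(G*\chi(y))(t)\ge\eta\,\chi\Big(\inf_{[t-A,\,t-1/A]}y\Big)\qquad(t\ge A).
$$
The map $\eta\chi$ has the fixed point $y_*=2-2/(\eta m)\ge1-z_1$, and exceeds the identity on $(0,y_*)$. We may assume $c<1-z_1$. Induction in steps of length $1/A$ gives $y\ge c$ on $[t_0,\infty)$. Then $y\ge(\eta\chi)^{\circ j}(c)$ on $[t_0+jA,\infty)$. A bounded number of iterations brings this above $1-z_0$. ∎

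Fix $\zeta$ on the circle and a horizon $t<\infty$. Put $\tau=\tau(\zeta)$, with $\tau(1)=\infty$, and
$$
W_r=\exp\big(\mu_+\min(r,\tau)\big).
$$
Call a function $\beta$ on $[0,t]$ *admissible* if $|\beta|\le\bar m$ everywhere and $|\beta(r)|\le\kappa$ for $r>\tau$.

**Lemma A.2.** *Let $y=f+G*(\beta y)$ on $[0,t]$, with $\beta$ admissible. Let $|\cdot|_r$ denote either the supremum on $[0,r]$, for bounded functions, or the total variation on $[0,r]$, for finite measures. If $|f|_r\le AW_r$ for all $r\le t$, then $|y|_r\le CAW_r$ for all $r\le t$.*

*Proof.* Since $G(0)=0$, the Neumann series converges on $[0,t]$ for any bounded $\beta$, and gives the unique solution. For $r\le\tau$,
$$
|y|_r\le AW_r+\bar m\int_{(0,r]}|y|_{r-u}\,G(du),
$$
whence $|y|_r\le AW_r/(1-\kappa)$. For $r>\tau$, use $|y|_r\le AW_\tau+\bar m|y|_\tau+\kappa|y|_r$. ∎

*Continuation.* The difference $y=F(\cdot,z)-F(\cdot,\zeta)$ solves
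$$
y=(z-\zeta)\bar G+\tfrac m2\,G*y^2+G*\big(mF(\cdot,\zeta)y\big).
$$
By Lemma A.1, $mF(\cdot,\zeta)$ is admissible. In the norm $\sup_{r\le t}|y(r)|/W_r$, the product is bilinear with norm at most $W_t$. Lemma A.2 and the contraction principle therefore give a solution, holomorphic in $z$ on the disc
$$
\mathcal D(\zeta,t)=\{z:|z-\zeta|<c/W_t\},
$$
with $|y(r)|\le C|z-\zeta|W_r$. By uniqueness of bounded solutions, it continues $F(r,\cdot)$ for all $r\le t$. By Vitali's theorem, the left limits $F(r-,\cdot)$ continue as well.

Take $c$ small. Then on this disc $|F|\le2$, and $mF$ is admissible, even when $m$ and $F$ come from different points of $\mathcal C$. As $W_t\le C|1-\zeta|^{-\mu_+/\mu_-}$ for all $t$, Cauchy's inequalities prove the last assertion of the proposition. We also have
$$
|1-z|\,W_t\le Ce^{(\mu_+-\mu_-)t}\quad\text{on }\mathcal D(\zeta,t).\tag{A.2}
$$

*Coefficients.* Suppose $v$ is holomorphic in the unit disc and continues to every $\mathcal D(\zeta,t)$, with $|v|\le B$ there. Then $|v^{(N)}(\zeta)|\le C_NBW_t^N$. By (A.2) and $W_t\le e^{\mu_+t}$, the integral of $W_t$ over the circle is at most $C(1+t)e^{(\mu_+-\mu_-)t}$. Hence, for every integer $N\ge1$,
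$$
(1+k)^N|v_k|\le C_NB(1+t)\,e^{(\mu_+-\mu_-)t+(N-1)\mu_+t}.
$$
Interpolating between two values of $N$ gives
$$
\|v\|_\sigma\le CB(1+t)\,e^{(\sigma\mu_++\mu_+-\mu_-)t}.\tag{A.3}
$$
Take $v=F(t,\cdot)$. With (A.1), this proves the bounds on $F$ and $h$.

*Linear responses.* Let $y_z=f_z+G*(\beta_zy_z)$ be an equation between measures. Suppose that for every $t$, the restrictions of $f_z$ and $\beta_z$ to $[0,t]$ are holomorphic in the unit disc and on each $\mathcal D(\zeta,t)$. Suppose also that on $\mathcal D(\zeta,t)$ the function $\beta_z$ is admissible and
$$
|f_z|([0,r])\le A(1+t)\,|1-z|\,W_r\qquad(r\le t).\tag{A.4}
$$
By Lemma A.2 and (A.2), $v_t(z)=y_z([0,t])$ is bounded there by $CA(1+t)e^{(\mu_+-\mu_-)t}$. Since $\int e^{-r}y_z(dr)=\int_0^\infty e^{-t}v_t(z)\,dt$, (A.3) and (A.1) give
$$
\Big\|\int e^{-r}y_z(dr)\Big\|_\sigma\le CA .\tag{A.5}
$$
Take $\beta=mF$ and $f=(\varphi-z)\,G*\mathrm D_u$. By (4.2), (A.5) is then the required bound on $(\varphi-z)\Phi(u)$.

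*Differences.* For $|z|\le1$, $F(\cdot,z)$ has locally bounded variation, because the expected number of events in bounded time is finite. So (4.5) holds for every point of $\mathcal C$. Its Neumann series is holomorphic in $z$, and (4.5) persists on $\mathcal D(\zeta,t)$ by continuation. Lemma A.2 then gives
$$
|dH|([0,r])+|1-F(r)|\le C|1-z|\,W_r\qquad(r\le t).\tag{A.6}
$$

For two points of $\mathcal C$, the function $y=F_1-F_2$ solves $y=f+G_1*(\beta y)$, with $\beta=\frac{m_1}2(F_1+F_2)$ and
$$
f(r)=\int_{[0,r]}(G_1-G_2)(r-v)\,dH_2(v)+(\delta_1-\delta_2)\big(G_1*(1-F_2^2)\big)(r).
$$
By (A.6), the measure $f(r)\,dr$ satisfies (A.4) with
$$
A=C\Big(|\delta_1-\delta_2|+\int|G_1(u)-G_2(u)|\,du\Big).
$$
Now (A.5) is the bound on $h_1-h_2$. ∎

## Appendix B. Proof of Proposition 4.2

Write $G=(1-\varepsilon_0)G_0+\varepsilon_0G_*$. Call a cell *ordinary* or *exceptional* according to the component from which its generation time is drawn. An *event* is a death or a division.

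The *cluster* of an ordinary cell consists of its own event, and of the events of all descendants reached from it through exceptional cells only. Its size is dominated by the total progeny $S$ of a Galton-Watson process with offspring law Binomial$(2,\varepsilon_0)$. Hence $\mathbb E[Se^{\lambda S}]<\infty$ for some $\lambda>0$. If the first cell is exceptional, there is one initial cluster, whose size is dominated in the same way.

Let $\tau_k$ be the first time at which $N_t\ge k$, and let $\Lambda$ bound the hazard rate of $G_0$. Reveal each cluster at the time of its first event. Up to $\tau_k$, ordinary events occur at total rate at most $\Lambda k$. They can therefore be constructed by thinning a Poisson process of rate $\Lambda k$ whose points carry independent clusters.

Apart from the initial cluster, all events up to $\tau_k$ then belong to the unthinned Poisson cluster process $\Xi$. A cluster of size $S$ meets an interval $I$ for a set of starting times of measure at most $S|I|$. So
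$$
\mathbb Ee^{\lambda\Xi(I)}\le\exp\big(\Lambda k|I|\,\mathbb E[Se^{\lambda S}]\big)\le C\qquad\text{if }|I|\le2/k .
$$

Put $t_k=\mu^{-1}\log(4k)$. By (2.2) and the Paley-Zygmund inequality, $\mathbb P(\tau_k\le t_k)\ge c$. Let $L=\lceil C_1\log k\rceil$ with $C_1$ large, and take a union bound over $O(k\log k)$ overlapping intervals of length $2/k$. For large $k$, with probability at least $c/2$, we have $\tau_k\le t_k$ and at most $L$ events occur in $[\tau_k-1/k,\tau_k]$.

Each event changes the population by one. On the event just described, $\tau_k>1/k$, and $k-L\le N_t<k$ throughout $[\tau_k-1/k,\tau_k)$. Consequently,
$$
\mathbb P(k-L\le Y\le k)\ge c\,e^{-t_k}/k\ge c\,k^{-1-1/\mu_-}.
$$
The identity $g'=\alpha h'g$ gives $k\pi_k=\alpha\sum_{i=1}^kip_i\pi_{k-i}$. So for large $k$,
$$
\pi_k\ge c\,k^{-1-1/\mu_-}\min_{i\le L}\pi_i .
$$

Since $1/\mu_-<\rho_1$, there is $k_0$ such that, for $k\ge k_0$, this inequality holds, $L<k$, and
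$$
c\,k^{-1-1/\mu_-}(1+L)^{-1-\rho_1}\ge(1+k)^{-1-\rho_1}.
$$
For $k<k_0$, the bound $\pi_k\ge e^{-\alpha}(\alpha(1-a))^k/k!$ is uniformly positive on $\mathcal C$. Induction on $k$ completes the proof. ∎
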